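# Superlinear convergence of a feasible SQP algorithm with Powell's damped BFGS update

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a feasible descent algorithm for inequality constrained optimization that solves only linear systems and equality constrained quadratic programs. Its matrices come from Powell's damped BFGS update, with a restart rule. For $C^2$ data with linearly independent active gradients, every accumulation point is a KKT point. Suppose that one accumulation point satisfies second-order sufficiency and strict complementarity, and that the Hessians are Lipschitz near it. Then there are only finitely many restarts, and the error is eventually at most $k^{-\gamma k}$ for some $\gamma>0$. A suitable choice of the second-order correction makes the convergence Q-superlinear. We do not assume that the matrices are bounded, converge, or satisfy a Dennis–Moré condition.

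Under the same local assumptions, the Han–Powell method with unit steps and no safeguard converges R-superlinearly for every positive definite initial matrix, from a neighbourhood depending on that matrix. An example shows that this method need not converge Q-superlinearly.

**Keywords:** *Damped BFGS update, Feasible SQP method, Global convergence, Inequality constrained optimization, Superlinear convergence.*

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are smooth. Its feasible set is $X$ and its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Tg(x)$. The basic SQP direction at $x^k$ solves

$$\min\ \nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad g_j(x^k)+\nabla g_j(x^k)^Td\le0,\quad j=1,\dots,m, \tag{2}$$

with $H_k$ symmetric positive definite. Feasible variants [9, 11] keep the iterates in $X$ and use $f$ as the merit function.

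Sohrabi-Haghighat and Ghasemi [16] proposed a feasible method whose subproblems have only equality constraints. Their Theorems 3.7 and 4.5 assert global and Q-superlinear convergence. Besides linear independence, second-order sufficiency and strict complementarity, they assume

$$aI\preceq H_k\preceq bI\ \ (a>0),\qquad H_k\to H_*,\qquad \|P_k(H_k-W)d^k\|=o(\|d^k\|). \tag{3}$$

Here $W$ is the Hessian of the Lagrangian at the solution, and $P_k$ projects onto the null space of the working constraint gradients. These conditions concern the output of the algorithm and are not verified in [16].

The computations in [16] use Powell's damped BFGS formula [13]. For $s\ne0$ and $b=s^THs$ it reads

$$U(H,s,y)=H-\frac{Hss^TH}{b}+\frac{rr^T}{\rho},\qquad r=\theta y+(1-\theta)Hs,\qquad \theta=\frac{4b/5}{\max\{4b/5,\ b-s^Ty\}}, \tag{4}$$

where $\rho=s^Tr=\max\{s^Ty,b/5\}$. The new matrix is positive definite, with determinant $(\rho/b)\det H$. It is applied as

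$$H_{k+1}=U(H_k,s^k,y^k),\quad s^k=x^{k+1}-x^k,\quad y^k=\nabla_x\ell(x^{k+1},\lambda^k)-\nabla_x\ell(x^k,\lambda^k). \tag{5}$$

By the *Han–Powell method* we mean (5) with $s^k$ and $\lambda^k$ the solution and multiplier of (2).

The difficulty is that $W$ need only be positive definite on the tangent space. The local theory of positive definite updates in [2, 8] requires $W\succ0$ and $H_0$ close to $W$. Powell [14] obtained an R-superlinear rate for (4), but convergence of the iterates is among his hypotheses. The survey [1] records that no local convergence proof was known for (4), and we know of no later one. Other results change the update, by using reduced matrices with a skipping criterion [4, 10] or an augmented Lagrangian [5]. Work on stabilized SQP, such as [17], addresses the separate issue of degenerate constraints.

We keep the regularity assumptions of [16], add Lipschitz continuity of the Hessians near the solution, and prove the following.

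- A modified feasible algorithm using (5) converges globally and superlinearly with none of the hypotheses (3). Its restarts eventually cease. The convergence is Q-superlinear under an explicit rule for the correction step (Theorems 3.2 and 4.7).
- The Han–Powell method converges locally and R-superlinearly for every $H_0\succ0$ (Theorem 4.8).
- For the Han–Powell method, Q-superlinear convergence and all three conditions in (3) can fail on a $C^\infty$ problem (Proposition 5.1).

Steps nearly tangent to the active constraints improve the matrix. Other steps can damage it, but they occur only after $\log(1/\text{error})$ has nearly doubled. The main new estimate, Lemma 4.3, gives a logarithmic measure of ill-conditioning that one update multiplies by at most $9/5$, up to an additive constant. Since $9/5<2$, the damage never catches up. For tangent steps we adapt the determinant potentials of Byrd and Nocedal [3] and the way Rodomanov and Nesterov [15] derive explicit rates from such potentials.

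Section 2 states the algorithm, and Sections 3 and 4 treat its global convergence and rate. Section 5 contains the example.

## 2. Description of algorithm

Let $\nabla g(x)$ be the $n\times m$ matrix of constraint gradients, $G(x)=\operatorname{diag}g(x)$, and $\mathbf 1$ the vector of ones. We use the multiplier function of Glad and Polak [7]:

$$M(x)=\nabla g(x)^T\nabla g(x)+G(x)^2,\qquad \lambda(x)=-M(x)^{-1}\nabla g(x)^T\nabla f(x).$$

With $\lambda=\lambda(x)$ and $\lambda^-=\min\{\lambda,0\}$, define a residual and a first-order direction by

$$\begin{aligned}
\sigma(x)&=\big(\|\nabla_x\ell(x,\lambda)\|^2+\|G(x)\lambda\|^2+\|\lambda^-\|^2\big)^{1/2},\\
\bar d(x)&=-\nabla_x\ell(x,\lambda)+\nabla g(x)M(x)^{-1}w,\qquad w=\lambda^--\frac{\sigma(x)^2}{2(1+\|\lambda\|_1)}\mathbf 1 .
\end{aligned}\tag{6}$$

For $H\succ0$ put $\kappa(H)=\max\{\|H\|,\|H^{-1}\|\}$.

**Algorithm B.**

**Step 0.** Choose $x^0\in X$, $H_0\succ0$, $\alpha\in(0,\frac12)$ and $K_0\ge\log\kappa(H_0)$. Set $k=0$.

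**Step 1.** Set $\sigma_k=\min\{1,\sigma(x^k)\}$, and stop if $\sigma_k=0$. If $\log\kappa(H_k)>K_0+|\log\sigma_k|^{0.95}$, replace $H_k$ by $H_0$. We call this a *restart*.

**Step 2.** Let $J_k=\{j:\lambda_j(x^k)+g_j(x^k)>0\}$ and $A_k=(\nabla g_j(x^k),\,j\in J_k)$. If $A_k$ does not have full column rank, go to Step 4. Otherwise solve

$$\min\ \nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad g_j(x^k)+\nabla g_j(x^k)^Td=0,\quad j\in J_k. \tag{7}$$

Let $d^k$ be the solution and $\lambda^k$ its multiplier, extended by zeros.

**Step 3.** Let $P_k$ be the orthogonal projector onto $\ker A_k^T$. For $t=1,\frac12,\frac14,\dots$ with $t\ge\sigma_k$, put $d(t)=d^k-(1-t)P_kd^k$. Choose $\xi$ with $\|\xi\|\le1$, and let $\tilde d(t)$ solve

$$\min\ \big\|\tilde d-\|d^k\|^2\xi\big\|^2\quad\text{s.t.}\quad g_j(x^k+d(t))+\nabla g_j(x^k)^T\tilde d=-\|d^k\|^{5/2},\quad j\in J_k. \tag{8}$$

Put $x(t)=x^k+d(t)+\tilde d(t)$. At the first $t$ for which

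$$x(t)\in X,\qquad f(x(t))\le f(x^k)-\sigma_k^3, \tag{9}$$

set $x^{k+1}=x(t)$ and go to Step 5. If no $t$ passes, go to Step 4.

**Step 4.** Put $\bar d=\bar d(x^k)$ and $\lambda^k=\lambda(x^k)$. Set $x^{k+1}=x^k+t\bar d$, using the first $t\in\{1,\frac12,\dots\}$ for which this point is feasible and $f(x^k+t\bar d)\le f(x^k)+\alpha t\nabla f(x^k)^T\bar d$.

**Step 5.** Update by (5), increase $k$, and return to Step 1.

Any choice of $\xi$, including $\xi=0$, is allowed. For the Q-rate we use one of two rules.

- **Rule D.** Take a unit vector $\zeta\in\ker A_k^T$, or $\zeta=0$ if this space is trivial. If $\xi=\zeta$ and $\xi=-\zeta$ both give feasible points $x(t)$, use the sign with the larger $\sigma(x(t))$. Otherwise use $\xi=\zeta$.
- **Rule R.** At each iteration draw $\xi$ independently and uniformly from the unit ball, and use it for all $t$. This needs no extra evaluations.

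**Remarks.**

- The inward correction in (8) and the first-order fallback follow Panier and Tits [11]. The direction (6) is of the kind used in [12]. Some global safeguard is natural, since BFGS can fail on nonconvex problems even without constraints [6].
- We do not retain the direction subproblem of [16], because it can prevent a fast approach to the boundary. Consider $\min\{x:-x\le0\}$ with $x^0=1/3$, initial activity threshold $1/2$ and $H_k\equiv1$. Step 4.4 of that algorithm returns the direction $-1$, and its line search gives $x^k=4^{-k}/3$.

## 3. Global convergence of algorithm

For Algorithm B we assume throughout:

**H 3.1.** $X\ne\emptyset$, and $f,g_1,\dots,g_m$ are twice continuously differentiable.

**H 3.2.** At each $x\in X$ the gradients of the active constraints are linearly independent.

**Lemma 3.1.** *The functions $\lambda,\sigma,\bar d$ are well defined and continuous on $X$. A point $x\in X$ is a KKT point if and only if $\sigma(x)=0$, and then $\lambda(x)$ is its multiplier. If $\sigma(x)>0$, then*

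$$\nabla f(x)^T\bar d(x)\le-\tfrac12\sigma(x)^2,\qquad \nabla g_j(x)^T\bar d(x)<0\quad\text{whenever } g_j(x)=0.$$

**Proof.** If $z^TMz=0$, then $z$ vanishes on the inactive indices and $\nabla g\,z=0$. By H 3.2, $z=0$. Thus $M\succ0$, and continuity follows. A KKT multiplier solves $M\lambda=-\nabla g^T\nabla f$, which together with (6) gives the second assertion.

The definition of $\lambda$ gives $\nabla g^T\nabla_x\ell(x,\lambda)=-G^2\lambda$. Hence

$$\nabla f^T\bar d=-\|\nabla_x\ell\|^2-\|G\lambda\|^2-\lambda^Tw\le-\tfrac12\sigma^2,\qquad \nabla g^T\bar d=w+G^2(\lambda-M^{-1}w).$$

For an active index, the $j$th component of the last vector is $w_j<0$. ∎

**Theorem 3.2.** *Under H 3.1–H 3.2, Algorithm B is well defined, its iterates are feasible, and $f(x^k)$ decreases strictly. Either it stops at a KKT point, or every accumulation point of $\{x^k\}$ is a KKT point.*

**Proof.** Let $\bar x\in X$ with $\sigma(\bar x)>0$. By Lemma 3.1, continuity and the mean value theorem, there is $\bar t>0$ such that both tests in Step 4 hold for all $t\in(0,\bar t]$ and all feasible $x^k$ near $\bar x$. So Step 4 terminates, and near $\bar x$ it decreases $f$ by at least a fixed positive amount. By (9), a successful Step 3 near $\bar x$ does so too.

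If $\bar x$ were an accumulation point, monotonicity would give $f(x^k)\to f(\bar x)$. This is incompatible with infinitely many such decreases. ∎

## 4. The rate of convergence

Let $x^*$ be a KKT point with multiplier $\lambda^*$ and active set $I_*$. Write

$$g_*=(g_j)_{j\in I_*},\qquad A=\nabla g_*(x^*),\qquad T=\ker A^T,\qquad W=\nabla^2_{xx}\ell(x^*,\lambda^*).$$

Let $P$ be the orthogonal projector onto $T$. We assume:

**H 4.1.** $A$ has full column rank, $\lambda_j^*>0$ for $j\in I_*$, and $W$ is positive definite on $T$.

**H 4.2.** $f$ and the $g_j$ have Lipschitz continuous Hessians near $x^*$.

We consider only iterates different from $x^*$, and put

$$u^k=x^k-x^*,\quad \varepsilon_k=\|u^k\|,\quad \Lambda_k=\log(1/\varepsilon_k),\quad \nu_k=\|g_*(x^k)\|,\quad \kappa_k=\kappa(H_k).$$

The index $k$ is often omitted. Constants $C$, and those in $O(\cdot)$, depend only on the problem and $x^*$.

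Call $(x^k,H_k)$ **$\delta$-tame** if $1+\log\kappa_k\le\delta\Lambda_k$. Given $C,p,\eta>0$, every $\delta$-tame pair satisfies $C\kappa_k^p\le\varepsilon_k^{-\eta}$ once $\delta$ is small enough.

**Lemma 4.1.** *For $x^k$ near $x^*$ and any $H_k\succ0$, the solution of (7) with $J_k=I_*$ satisfies*

$$\frac{\varepsilon}{C\kappa}\le\|d\|\le C\kappa^2\varepsilon,\qquad \|\lambda^k-\lambda^*\|\le C\kappa^3\varepsilon,\qquad \|P(Wu+Hd)\|\le C\kappa^3\varepsilon^2. \tag{10}$$

*For feasible $x$ near $x^*$ we have $\|x-x^*\|/C\le\sigma(x)\le C\|x-x^*\|$.*

**Proof.** By H 4.1, the map $(x,\lambda)\mapsto(\nabla f(x)+\nabla g_*(x)\lambda,\,g_*(x))$ has a nonsingular Jacobian at the solution. Apply the inverse function theorem at the least-squares multiplier, which tends to $\lambda^*_{I_*}$ as $x\to x^*$. For $x$ near $x^*$ and every $\lambda$ this gives

$$\|x-x^*\|\le C\big(\|\nabla f(x)+\nabla g_*(x)\lambda\|+\|g_*(x)\|\big). \tag{11}$$

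The optimality conditions of (7) now yield $\varepsilon\le C\kappa\|d\|$.

The normal part $d_n=d-P_kd$ has norm at most $C\nu\le C\varepsilon$. Stationarity in (7) reads

$$Wu+Hd+A_k(\lambda^k-\lambda^*)_{I_*}=O(\varepsilon^2).$$

Taking the inner product with $P_kd$ gives $\|P_kd\|\le C\kappa^2\varepsilon$. The same equation then bounds $\lambda^k-\lambda^*$. Applying $P$ and using $PA_k=O(\varepsilon)$ completes (10).

The upper bound for $\sigma$ holds because $\lambda(\cdot)$ is $C^1$. Strict complementarity gives $|g_j(x)|\le C\sigma(x)$ for $j\in I_*$ and $|\lambda_j(x)|\le C\sigma(x)$ for $j\notin I_*$. The lower bound therefore follows from (11). ∎

From now on $d^k$ denotes the solution in Lemma 4.1. We say that iteration $k$ satisfies **(S)** if $s^k\ne0$, $H_{k+1}=U(H_k,s^k,y^k)$, and

$$\nu_{k+1}\le C\|d^k\|^2,\qquad \|s^k-t_kd^k\|\le C(\nu_k+\|d^k\|^2),\qquad \|y^k-Ws^k\|\le C\kappa_k^3\varepsilon_k\|s^k\|$$

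for some $t_k\in[1/(C\kappa_k),1]$, with $t_k=1$ whenever $d^THd\ge\frac23d^TWd$.

**Lemma 4.2.** *There is $\delta_0>0$ such that, from a $\delta_0$-tame pair, both a Han–Powell iteration and Steps 2–5 of Algorithm B satisfy (S). In Algorithm B, Step 3 succeeds with step size $t_k$, all its trial points are feasible, and $\nu_{k+1}\le C\|d^k\|^{5/2}$.*

**Proof.** For small $\delta_0$, (10) shows that $d$ is small and that $\lambda_j^k\ge\lambda_j^*/2$ for $j\in I_*$. Hence $(d,\lambda^k)$ is also the unique primal-dual solution of (2). Taylor's formula gives (S) for the Han–Powell method, with $t_k=1$.

In Algorithm B we have $J_k=I_*$, by continuity and strict complementarity. The vector $d(t)=td+(1-t)d_n$ satisfies the constraints of (7), and $\|d(t)\|\le\|d\|$. Thus $g_*(x^k+d(t))$ and $\tilde d(t)$ are $O(\|d\|^2)$, and

$$g_j(x(t))=-\|d\|^{5/2}+O(\|d\|^3)<0,\qquad j\in I_*.$$

The other constraints remain inactive, so every trial point is feasible.

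Let $\hat\lambda$ be the least-squares multiplier at $x^k$. Then

$$\nabla f^Td=-d^THd+(\lambda^k)^Tg(x^k),\qquad \nabla f^Td_n=\hat\lambda^Tg_*(x^k).$$

Both multipliers are close to $\lambda^*$, and $g(x^k)\le0$. Consequently $\nabla f^Td(t)\le-t\,d^THd-\nu/C$.

Expand $f=\ell(\cdot,\lambda^*)-(\lambda^*)^Tg$, using $\nabla_x\ell(x^k,\lambda^*)=O(\varepsilon)$. This gives

$$\begin{aligned}
f(x(t))-f(x^k)&=\nabla f^Td(t)+\tfrac12d(t)^TWd(t)+O(\varepsilon\|d\|^2+\|d\|^{5/2})\\
&\le-t\,d^THd+\tfrac12t^2d^TWd+C\kappa^5\varepsilon^{5/2}.
\end{aligned}$$

In the last line, a term $O(\nu\|d\|)$ was absorbed by $-\nu/C$.

Let $\bar t$ be the largest element of $\{1,\frac12,\dots\}$ with $\bar t\,d^TWd\le\frac32d^THd$. Then $\bar t\ge1/(C\kappa)\ge\sigma_k$. For small $\delta_0$, the decrease at $\bar t$ is at least

$$\frac{\varepsilon^2}{C\kappa^4}-C\kappa^5\varepsilon^{5/2}\ge\sigma_k^3.$$

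So Step 3 accepts some $t_k\ge\bar t$. The remaining estimates follow from $s^k-t_kd=(1-t_k)d_n+\tilde d(t_k)$, (10) and H 4.2. ∎

By H 4.1, $W+aAA^T\succ0$ for some $a\ge0$. Formulas (4), (5) and (7) are invariant under linear changes of variables, while (S) and tameness change only through their constants. **In Lemmas 4.3–4.6 we therefore assume $W+aAA^T=I$.** Then

$$W\preceq I,\qquad WP=PW=P.$$

Fix $c=1/15$ and define

$$v(\mu)=(1+c)\log\frac{\mu+c}{1+c}-\log\mu,\qquad \mu>0.$$

We have $v(1)=0$, and $\mu v'(\mu)=c(\mu-1)/(\mu+c)$ is increasing with absolute value at most $1$. In particular $v\ge0$. For $H\succ0$ with eigenvalues $\mu_i$, put

$$V(H)=\sum_iv(\mu_i),\qquad Z(H)=\log\min\{\zeta\ge2:\ W\preceq\zeta H\},\qquad \Theta(H)=V(H)+\tfrac23Z(H).$$

Since $v(\mu)\ge\max\{-\log\mu,\ c\log\mu\}-C$, we obtain

$$\log\|H^{-1}\|\le V(H)+C,\qquad \frac{1+\log\kappa(H)}{C}\le\Theta(H)\le C(1+\log\kappa(H)). \tag{12}$$

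Write $R=(H+cI)^{-1}$.

**Lemma 4.3.** *Let $H\succ0$, let $s\ne0$ be arbitrary, and put $H_+=U(H,s,Ws)$. Then*

$$Z(H_+)\le\max\{Z(H),\log(1/\theta)\},\qquad \Theta(H_+)\le\tfrac95\Theta(H)+C .$$

**Proof.** Normalize $\|s\|=1$. Put $y=Ws$ and $L=\log(1/\theta)$, and let $V,Z,\Theta$ denote the values at $H$.

Write any vector as $z=z_0+\beta s$ with $s^THz_0=0$, and put $\eta=y^Tz_0$. Then

$$z^TH_+z=z_0^THz_0+\frac{(\theta\eta+\beta\rho)^2}{\rho},\qquad z^TWz=z_0^TWz_0+2\beta\eta+\beta^2s^Ty.$$

Because $\theta s^Ty\le\rho$, we have $\theta(2\beta\eta+\beta^2s^Ty)\le(\theta\eta+\beta\rho)^2/\rho$. This proves the bound on $Z(H_+)$.

Next put

$$\chi=(y^TRy/b)^{1/2},\qquad Y=\log\max\{1,\theta^2\chi^2\}.$$

Since $r^TRr\le2\theta^2\chi^2b+2b$ and $\rho\ge b/5$,

$$\frac{\det(H_++cI)}{\det(H+cI)}\le1+\frac{r^TRr}{\rho}\le11+10\theta^2\chi^2 .$$

Also $\det H_+\ge\frac15\det H$. Therefore

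$$\Theta(H_+)\le V+\tfrac{16}{15}Y+\tfrac23\max\{Z,L\}+C. \tag{13}$$

We have $1/\theta\le C(1+1/b)$, $\chi^2\le C/b$ and $1/b\le\|H^{-1}\|$. By (12),

$$L\le V+C,\qquad Y\le V+C,\qquad Y+2L\le V+C\ \text{ if }Y>0. \tag{14}$$

We claim also that

$$Y\le2Z+C. \tag{15}$$

Suppose $Y>0$, so that $\theta\chi>1$. Then $s^Ty>-\chi b$, since otherwise (4) would give $\theta\le1/\chi$. Take $z=s+Ry/\chi$. Using $RHR\preceq R$ and $R^2\preceq R/c$, we find

$$z^THz\le4b,\qquad z^TWz\ge-\chi b+2\chi b-\|W\|b/c.$$

The definition of $Z$ gives $\chi\le4e^Z+\|W\|/c$, which proves (15).

It remains to insert (14) and (15) into (13). There are three cases.

- If $L\le Z$, use $Y\le\frac34V+\frac12Z+C=\frac34\Theta+C$. This gives $\Theta(H_+)\le\frac95\Theta+C$.
- If $L>Z$ and $Y=0$, then $\Theta(H_+)\le\frac53V+C$.
- If $L>Z$ and $Y>0$, use $L\le\frac12(V-Y)+C$ and then $Y\le\frac12V+Z+C$. This gives
$$\Theta(H_+)\le\tfrac43V+\tfrac{11}{15}Y+C\le\tfrac{17}{10}V+\tfrac{11}{15}Z+C.$$

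Each bound is at most $\frac95\Theta+C$. ∎

**Lemma 4.4.** *Let $z\in T$ be a unit vector. Put $b=z^THz$, $\hat H=U(H,z,z)$ and $D=V(H)-V(\hat H)$. Then:*

1. *$D\ge0$, $Z(\hat H)\le Z(H)$, and $\min\{b,1\}\ge e^{-D}/C$.*
2. *$H+cI\preceq Ce^D(\hat H+cI)$.*
3. *There is a constant $D_0>0$ such that $D\le D_0$ implies $b\ge\frac34$ and $(Hz-z)^TR(Hz-z)\le CD$.*

**Proof.** Here $Wz=z$ and $\theta\ge4/5$, so Lemma 4.3 gives $Z(\hat H)\le Z(H)$. Also $\rho=\theta+(1-\theta)b=\max\{1,b/5\}$.

Put $w=Hz$, $\pi=z^TRz$ and $\pi_0=1/(b+c)$. Jensen's inequality gives $\pi\ge\pi_0$, and direct calculation gives

$$z^TRw=1-c\pi,\qquad w^TRw=b-c+c^2\pi.$$

By the determinant formula for a rank-two update,

$$q:=\frac{\det(\hat H+cI)}{\det(H+cI)}=1-\frac{w^TRw}{b}+\frac{r^TRr}{\rho}-\frac{\theta^2\big((b+c)\pi-1\big)}{b\rho}.$$

For fixed $b$ this is affine in $\pi$. Its value at $\pi_0$ is $q_0=(\rho+c)/(b+c)$, as the case $H=bI$ shows. Collecting the coefficient of $\pi$ gives

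$$q=q_0-h(\pi-\pi_0),\qquad h=\frac{c\theta\,[\theta+c+(2+c)(1-\theta)b]}{b\rho}>0.$$

Consequently

$$\begin{aligned}
D&=-(1+c)\log q+\log(\rho/b)=v(b)-v(\rho)-(1+c)\log(q/q_0)\\
&\ge v(\min\{b,5\})+(1+c)\,h(\pi-\pi_0)/q_0 .
\end{aligned}\tag{16}$$

For $b>5$ we used $v(b)-v(b/5)\ge v(5)$, which holds because $\mu v'(\mu)$ is increasing. Part 1 follows.

The Cauchy–Schwarz inequality gives $rr^T/\rho\preceq\theta zz^T+(1-\theta)ww^T/b$, so $\hat H\preceq H+zz^T$. Thus the eigenvalues of $R(\hat H+cI)$ are at most $16$. Their product is $q$, and $q\ge e^{-D}/5$ by (16). This proves part 2.

If $D$ is small, (16) forces $b$ to be close to $1$. Then $\theta=\rho=1$, and since $v''(1)>0$, (16) gives $(b-1)^2+(\pi-\pi_0)\le CD$. Part 3 follows from the identity

$$(Hz-z)^TR(Hz-z)=\frac{(b-1)^2}{b+c}+(1+c)^2(\pi-\pi_0).\qquad∎$$

Call an index $k$ **regular** if $\nu_k\le\varepsilon_k^{26/25}$, and **exceptional** otherwise. Near $x^*$, regular indices exist only if $T\ne\{0\}$. In that case define

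$$|w|_H=\max_{0\ne z\in T}\frac{w^Tz}{\sqrt{z^T(H+cI)z}},\qquad N_k=|u^k|_{H_k}.$$

This seminorm depends only on $Pw$, and

$$\frac{\|Pw\|^2}{\kappa(H)+c}\le|w|_H^2\le w^TRw\le\frac{\|w\|^2}{c}. \tag{17}$$

Let $V_k,Z_k,\Theta_k$ denote the values at $H_k$, and put $\omega_k=\varepsilon_k^{1/50}$.

**Lemma 4.5.** *There is $\delta_1\in(0,\delta_0]$ such that every iteration that starts at a $\delta_1$-tame pair and satisfies (S) obeys*

$$\varepsilon_{k+1}\le C\kappa_k^2\varepsilon_k,\qquad \nu_{k+1}\le C\kappa_k^4\varepsilon_k^2,\qquad \Theta_{k+1}\le\tfrac95\Theta_k+C. \tag{18}$$

*If $k$ is regular, then $\varepsilon_k\le C\kappa_kN_k$, and there is $D_k\ge0$ with*

$$V_{k+1}\le V_k-D_k+\omega_k,\qquad Z_{k+1}\le Z_k+\omega_k,\qquad N_{k+1}^2\le C(D_k+\omega_k)e^{3D_k}N_k^2. \tag{19}$$

**Proof.** Write $\varpi$ for any scalar or vector of norm at most $C\kappa^p\varepsilon^{1/25}$, where $p$ is a constant. Only finitely many such bounds occur below. For small $\delta_1$, each is at most $\omega_k$ and is negligible compared with the powers of $1/\kappa$ that appear.

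We first record a stability property. Let $\|s\|=1$ and $(s',y')=(s,Ws)+\varpi$. On the segment joining these two pairs, all denominators in (4) are at least $1/(C\kappa)$. Hence $U(H,\cdot,\cdot)$ is Lipschitz there, with a constant polynomial in $\kappa$.

The norm of $U(H,s,Ws)$ is also polynomially bounded, and its determinant is at least $\kappa^{-n}/5$. So its inverse is polynomially bounded too, and

$$(1-|\varpi|)\,U(H,s,Ws)\preceq U(H,s',y')\preceq(1+|\varpi|)\,U(H,s,Ws). \tag{20}$$

The values of $V$ at these two updates thus differ by $\varpi$, as do those of $Z$. Moreover, $U$ is unchanged when $s$ and $y$ are scaled by the same positive number. Now (18) follows from (S), (10), (20) and Lemma 4.3.

Suppose $k$ is regular. From $A^Tu=g_*(x^k)+O(\varepsilon^2)$ we get $\|Pu\|\ge\varepsilon/2$. Then (17) gives $\varepsilon\le C\kappa N_k$.

Put $\Delta=\|d\|$. The constraints of (7) and (10) give $\|(I-P)d\|\le C(\nu+\varepsilon\Delta)=\varpi\Delta$. With $z=Pd/\|Pd\|$, it follows from (S) and (10) that

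$$\frac d\Delta,\ \ \frac{s^k}{t_k\Delta},\ \ \frac{y^k}{t_k\Delta}\ =\ z+\varpi,\qquad \frac{Pu^k}{\Delta}=-PHz+\varpi,\qquad \frac{Pu^{k+1}}{\Delta}=-PHz+t_kz+\varpi. \tag{21}$$

Let $D_k=D$ be as in Lemma 4.4 for this $z$. That lemma and (20) give the first two inequalities of (19). They also give

$$|w|_{H_{k+1}}^2\le Ce^D|w|_H^2\quad\text{for all }w. \tag{22}$$

Test the maximum defining $N_k$ with $-z$. Since $b=z^THz\ge1/\kappa$,

$$\frac{N_k}{\Delta}\ge\frac{b}{2\sqrt{b+c}}\ge\frac{e^{-D}}{C}.$$

Thus $|u^{k+1}|_H\le N_k+C\Delta\le Ce^DN_k$. Together with (22), this proves the last inequality of (19) when $D>D_0$.

If $D\le D_0$, then $d^THd=(b+\varpi)\Delta^2\ge\frac23\Delta^2\ge\frac23d^TWd$, so $t_k=1$. By (21), (17) and part 3 of Lemma 4.4,

$$|u^{k+1}|_H^2\le C(D+\omega_k)\Delta^2\le C(D+\omega_k)N_k^2 .$$

Applying (22) finishes the proof. ∎

**Lemma 4.6.** *There is $\delta>0$ with the following property. Consider a finite or infinite sequence $(x^k,H_k)$ in which every iteration starting at a $\delta_0$-tame pair satisfies (S). If the first pair is $\delta$-tame, then all pairs are $\delta_0$-tame, and:*

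1. *$\Lambda_k\ge\Lambda_0/2$ and $\log\kappa_k\le C(1+\log\kappa_0)\Lambda_k^{0.92}$.*
2. *$\varepsilon_k\le k^{-\gamma k}$ for $k\ge1$, where $\gamma>0$ may depend on $\kappa_0$.*
3. *If the sequence is infinite and $\nu_k\le\varepsilon_k^{1.1}$ for all large $k$, then $\varepsilon_{k+1}/\varepsilon_k\to0$, $\kappa_k$ is bounded, and $\|(H_k-W)d^k\|=o(\|d^k\|)$.*

**Proof.** Put $i_0=0$, and let $i_1<i_2<\cdots$ be the positive exceptional indices. Fix $i=i_j$, and suppose that $\Theta_i\le\delta_2\Lambda_i$ for a small constant $\delta_2$. The *block* after $i$ consists of the indices $i<k\le i_{j+1}$, or of all $k>i$ if $i_{j+1}$ does not exist.

*Estimates within a block.* Put $l=\max\{k-i-2,0\}$. We claim that

$$\Theta_k\le\tfrac95\Theta_i+C,\qquad \varepsilon_k\le\varepsilon_i\,e^{C\Theta_i}(C\Theta_i/l)^{l/2}, \tag{23}$$

where the last factor is $1$ if $l=0$.

Assume inductively that the pairs $i,\dots,k-1$ are $\delta_1$-tame and that $\sum_{i<h<k}\omega_h\le1$. Apply (18) at $i$ and (19) at the subsequent indices. This gives the first bound in (23), together with

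$$\kappa_h\le e^{C\Theta_i}\quad(i\le h\le k),\qquad \sum_{i<h<k}(D_h+\omega_h)\le C\Theta_i .$$

For $k=i+1$ the second bound in (23) follows from (18). For $k\ge i+2$ we have $\varepsilon_k\le C\kappa_{k-1}^3N_{k-1}$ and $N_{i+1}\le C\kappa_i^2\varepsilon_i$. Multiply the last inequality of (19) over $h=i+1,\dots,k-2$, and apply the arithmetic-geometric mean inequality. This proves (23), with constants independent of $\delta_2$.

Since $(x/l)^l\le e^x$ for $x>0$, (23) implies, for small $\delta_2$,

$$\varepsilon_k\le\varepsilon_ie^{C\Theta_i-l}\le\varepsilon_i^{0.99}e^{-l}. \tag{24}$$

After reducing $\delta_2$ if necessary, pair $k$ is therefore $\delta_1$-tame and $\sum_{i<h\le k}\omega_h\le1$. The induction is complete.

*From one block to the next.* At the exceptional index $k=i_{j+1}$, (18) and (24) give, for small $\delta_2$,

$$\varepsilon_k^{26/25}<\nu_k\le C\kappa_{k-1}^4\varepsilon_{k-1}^2\le\varepsilon_i^2e^{C\Theta_i}\le\varepsilon_i^{1.98}.$$

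Thus

$$\Lambda_{i_{j+1}}\ge1.9\,\Lambda_{i_j},\qquad \Theta_{i_{j+1}}\le1.8\,\Theta_{i_j}+C. \tag{25}$$

As $\Theta\ge\frac23\log2$, it follows that $\Lambda_{i_j}\ge1.9^j\Lambda_0$ and $\Theta_{i_j}\le C\,1.8^j\Theta_0$. For small $\delta$, induction on $j$ therefore preserves the condition $\Theta_{i_j}\le\delta_2\Lambda_{i_j}$. Since $\log1.8/\log1.9<0.92$, part 1 follows from (12), (23) and (24).

*The rate.* Let $C'$ denote constants that may depend on $\kappa_0$. In the block after $i$, we have $l\le\Lambda_k$, $\Theta_i\le C'\Lambda_k^{0.92}$ and

$$\Lambda_k\ge\frac l2\log\frac{l}{C\Theta_i}.$$

Treating the cases $l\le\Lambda_k^{0.96}$ and $l>\Lambda_k^{0.96}$ separately gives $k-i\le C'\Lambda_k/\log\Lambda_k$. By (25), the corresponding bounds for the earlier blocks sum geometrically. Hence $k\le C'\Lambda_k/\log\Lambda_k$, and so $k\log k\le C'\Lambda_k$. This is part 2.

Under the hypothesis of part 3, the last block is infinite. Then $\kappa_k$ is bounded and $\sum(D_k+\omega_k)<\infty$. The quantities $N_k$ and $\varepsilon_k$ are comparable, so (19) gives $\varepsilon_{k+1}/\varepsilon_k\to0$. Finally, part 3 of Lemma 4.4, (21) and $Wz=z$ give $\|(H_k-W)d^k\|=o(\|d^k\|)$. ∎

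We now return to the original coordinates. This changes $\Lambda_k$ and $\log\kappa_k$ by bounded amounts, so Lemma 4.6 remains valid with adjusted constants.

**Theorem 4.7.** *Assume H 3.1–H 3.2. Suppose that Algorithm B generates an infinite sequence with an accumulation point $x^*$ satisfying H 4.1–H 4.2.*

1. *For any choices of $\xi$, restarts and Step 4 occur only finitely often. The whole sequence converges to $x^*$, and $\|x^k-x^*\|\le k^{-\gamma k}$ for some $\gamma>0$ and all large $k$.*
2. *Under Rule D, and with probability one under Rule R, the step $t=1$ is eventually always accepted and*
$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** Near $x^*$, Lemma 4.1 gives $|\log\sigma_k|=\Lambda_k+O(1)$. After Step 1 we thus have $\log\kappa_k\le K_0+C\Lambda_k^{0.95}$. So the pair is $\delta$-tame whenever $x^k$ is close enough to $x^*$.

Take such an index $k_0$, with $\Lambda_{k_0}$ large. Lemmas 4.2 and 4.6 apply from $k_0$ until the next restart, and they give $\Lambda_k\ge\Lambda_{k_0}/2$ up to and including that index.

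If a restart occurs, apply the lemmas again from there, with the fixed matrix $H_0$. They give $\Lambda_k\ge\Lambda_{k_0}/4$ and

$$\log\kappa_k\le C(1+\log\kappa(H_0))\,\Lambda_k^{0.92}.$$

If $\Lambda_{k_0}$ was chosen large enough, this is below the threshold in Step 1. Hence there is at most one restart after $k_0$, and part 1 follows from the same two lemmas.

For part 2, suppose first that $|I_*|=n$. Then $P_k=0$, the trial point does not depend on $t$, and $\|d^k\|\le C\varepsilon_k$. Therefore $\varepsilon_{k+1}\le C\nu_{k+1}\le C\varepsilon_k^2$.

Now let $|I_*|<n$. We claim that, for all large $k$,

$$\varepsilon_{k+1}\ge t_kk^{-2}\|d^k\|^2. \tag{26}$$

The trial point depends on $\xi$ only through the additive term $\|d^k\|^2P_k\xi$. Under Rule D, the two feasible candidates are $2\|d^k\|^2$ apart. One of them is at distance at least $\|d^k\|^2$ from $x^*$. By Lemma 4.1, the selected one is at distance at least $\|d^k\|^2/C$, which proves (26).

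For Rule R, fix a point $\hat x$ and condition on the past. A one-dimensional marginal of $\xi$ has bounded density. Hence, whenever $P_k\ne0$ and $d^k\ne0$,

$$\Pr\big(\|x(t)-\hat x\|<tk^{-2}\|d^k\|^2\big)\le C_n\,tk^{-2},$$

where $C_n$ depends only on $n$. These bounds are summable over $k\ge1$ and $t\in\{1,\frac12,\dots\}$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Points satisfying H 4.1–H 4.2 are isolated KKT points by Lemma 4.1, so there are at most countably many. Thus (26) holds almost surely, whichever of them is the limit.

By (10) and Lemma 4.6, we have $\kappa_k=\varepsilon_k^{-o(1)}$, $k=\varepsilon_k^{-o(1)}$ and $\|d^k\|=\varepsilon_k^{1+o(1)}$. Then (26) and Lemma 4.2 give

$$\varepsilon_{k+1}\ge\varepsilon_k^{2+o(1)},\qquad \nu_{k+1}\le\varepsilon_k^{5/2+o(1)}.$$

So $\nu_{k+1}\le\varepsilon_{k+1}^{1.1}$ eventually, and part 3 of Lemma 4.6 gives the Q-superlinear rate. It also gives $d^THd\ge\frac23d^TWd$ for large $k$, so that $t_k=1$. ∎

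**Theorem 4.8.** *Let the KKT point $x^*$ satisfy H 4.1–H 4.2, and let $H_0$ be any symmetric positive definite matrix. There are $\gamma>0$ and a neighbourhood of $x^*$, both depending on $H_0$, with the following property. From every $x^0$ in that neighbourhood, feasible or not, the Han–Powell method is well defined. It either reaches $x^*$ in finitely many steps or satisfies*

$$\|x^k-x^*\|\le k^{-\gamma k},\qquad k\ge1.$$

**Proof.** If $x^0\ne x^*$ is close enough to $x^*$, then $(x^0,H_0)$ is $\delta$-tame. Apply Lemmas 4.2 and 4.6. Their proofs for this method use neither feasibility nor any assumption away from $x^*$. ∎

Theorem 4.8 also holds when equality constraints are present. One includes them in $I_*$ with no sign condition on their multipliers, and the proof is unchanged.

## 5. An example and conclusions

The R-superlinear rate in Theorem 4.8 cannot be replaced by a Q-superlinear one.

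**Proposition 5.1.** *There are a $C^\infty$ problem with $n=2$ and $m=1$, satisfying H 4.1 at $x^*=0$, and a Han–Powell sequence $x^k\to0$ such that $\|x^{k+1}\|\ge\frac27\|x^k\|>0$ whenever $3$ divides $k$. All three conditions in (3) fail along this sequence.*

**Proof.** Write $x=(p,q)$ and take

$$f(x)=q+\tfrac12p^2+\psi(p),\qquad g(x)=-q+\varphi(p).$$

We construct $\psi$ and $\varphi$ so that they vanish to infinite order at $0$, with $\varphi'=0$ at every iterate. Then $\lambda^*=1$ and $W=\operatorname{diag}(1,0)$, so H 4.1 holds. While the constraint of (2) is active, an iteration satisfies

$$q_+=\varphi(p),\qquad H_{11}d_1+H_{12}d_2=-p-\psi'(p).$$

The first component of $y$ is the change in $p+\psi'(p)$, and the second is zero.

We work in cycles of three iterations. A cycle begins at $(p_0,0)$ with $p_0\ne0$, $h=H_{11}\in[1.4,1.6]$ and $\beta=\det H/h\le1$. The first cycle has $p_0=1/10$ and $H=\operatorname{diag}(3/2,1)$. Let $\tau>0$ be small; the constants in $O(\cdot)$ may depend on the cycle. For small $\tau$, none of the three updates is damped.

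*First iteration.* It reaches $(p_1,0)$, where $p_1=(1-1/h)p_0$. Prescribe $\psi'(p_1)=\tau$. The updated matrix is $\operatorname{diag}(h',\beta)$, with $h'=1-h\tau/p_0$.

*Second iteration.* It gives $p_2=-h\tau/h'$. Prescribe $\varphi(p_1)=p_2/\sqrt\beta$, so that $q_2=p_2/\sqrt\beta$. The functions $\psi$ and $\varphi$ will vanish near the other iterates of the cycle. The updated matrix is $\operatorname{diag}(1,\beta)+O(\tau)$, and its secant equation gives

$$H_{11}=1+\tau/p_1+O(\tau^2),\qquad H_{12}=\beta q_2/p_1+O(\tau^2).$$

*Third iteration.* It reaches $(p_3,0)$, where

$$p_3=\frac{(H_{11}-1)p_2+H_{12}q_2}{H_{11}}=\frac{h(h-1)\tau^2}{p_1}+O(\tau^3)\ne0.$$

As $\tau\to0$, this step becomes parallel to $(1,\beta^{-1/2})$, and the updated matrix tends to

$$\begin{pmatrix}3/2&-\sqrt\beta/2\\-\sqrt\beta/2&\beta/2\end{pmatrix}.$$

For small $\tau$ a new cycle can therefore begin, with $\beta$ at least halved.

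Realize the two prescriptions by bump functions supported in $|p-p_1|\le|p_1|/2$, with the bump for $\varphi$ constant near $p_1$. In cycle $j\ge1$, choose $\tau$ so small that $|p_3|<|p_2|<|p_1|/4$ and both bumps have $C^j$ norm at most $2^{-j}$. No bump then affects any other iterate. Their sums $\psi$ and $\varphi$ are $C^\infty$ and vanish to infinite order at $0$. The matrix entries stay bounded by $2$, so for small $\tau$ the multipliers $1+(Hd)_2$ are positive. The constraint of (2) is thus active, as assumed.

The first iteration of each cycle has error ratio $1-1/h\ge2/7$. It also has $\|P_k(H_k-W)d^k\|\ge0.4\|d^k\|$. Finally, $\det H_k\to0$, and $H_{11}$ oscillates between values near $1$ and values at least $1.4$. ∎

In conclusion, the matrix hypotheses of [16] can be removed for the damped update used there. The price is local Lipschitz continuity of the Hessians and a modified algorithm whose restarts eventually cease. The same analysis proves local convergence of the unmodified Han–Powell method. Linear independence, second-order sufficiency and strict complementarity remain assumptions. The results are theoretical, and we report no numerical experiments.
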